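# Undecidability of the Exact Performance Guarantee of Complex Semidefinite Programming for Two-Variable Difference Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Goemans and Williamson modelled binary and ternary decisions by roots of unity, relaxed these to unit vectors, and obtained approximation algorithms whose guarantees are given by explicit formulas. Their cut and equation problems consist of two-variable constraints $x_u-x_v\in S$ modulo 2 or 3. We show that the exact guarantee cannot be determined for all problems of this form, once a variable may carry several binary and ternary digits.

Specifically, no algorithm decides, given $n$ and a family of subsets of $\mathbb Z_6^n$, whether the worst-case ratio between the optimum and the complex semidefinite relaxation equals $7/8$. This result is unconditional. From a Diophantine equation we construct a family with the following properties. If the equation has no solution in nonnegative integers, the ratio is $7/8$, and random hyperplanes give a $(7/8-\epsilon)$-approximation algorithm. If it has one, the ratio is strictly smaller and, assuming the Unique Games Conjecture, some guarantee below $7/8$ is NP-hard to achieve.

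## 1 Introduction

Semidefinite programming has produced some of the few approximation algorithms whose guarantees are known exactly. Goemans and Williamson [6] obtained the guarantee $0.878\ldots$ for MAX CUT by rounding unit vectors with a random hyperplane. They later [7] represented ternary decisions by cube roots of unity and relaxed these to complex vectors. This gave the guarantee $\frac7{12}+\frac3{4\pi^2}\arccos^2(-1/4)$ for MAX-3-CUT. For difference equations modulo 3 it gave $0.793733\ldots$, the minimum of an explicit function of one variable. They cite the analytic form of the guarantee as an advantage of the complex model, and they close by asking about larger domains.

It has since become clear that such numbers are properties of the problems themselves. Under the Unique Games Conjecture [10], the guarantees for MAX CUT and MAX-3-CUT are optimal, by Khot, Kindler, Mossel and O'Donnell [11] and by Heilman [9]. Under the same conjecture, Raghavendra [19] showed that the best guarantee for any constraint satisfaction problem is the integrality ratio of one semidefinite relaxation. A proof of the conjecture has recently been announced [17]. What remains is to find the ratio. Raghavendra and Steurer [20] compute it to any prescribed accuracy, but this does not tell us whether it equals a proposed value.

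We study this question for the class of problems to which the method of [7] naturally applies. Let $G$ be a finite abelian group and $\mathcal S$ a family of nonempty subsets of $G$. An instance of MAX 2-DIFF$(\mathcal S)$ consists of variables $x_u\in G$ and constraints $x_u-x_v\in S$, with $S\in\mathcal S$, each having a nonnegative weight. The goal is to maximize the weight of the satisfied constraints. MAX CUT, MAX-3-CUT, MAX-3-DICUT and MAX 2-LIN-MOD-3 all have this form.

The complex semidefinite relaxation has one vector for each variable and each character of $G$ (see Section 3). Let $\alpha(\mathcal S)$ be the infimum, over all instances, of the optimum divided by the value of the relaxation. We prove the following.

**Theorem 1** *There is an algorithm that, given a nonzero polynomial $D$ in $r$ variables with integer coefficients, outputs an integer $n$ and a family $\mathcal S_D$ of subsets of $\mathbb Z_6^n$ such that*

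1. *$\alpha(\mathcal S_D)=7/8$ if $D$ has no zero in $\mathbb N^r$;*
2. *$\alpha(\mathcal S_D)<7/8$ if $D$ has a zero in $\mathbb N^r$.*

*Hence it is undecidable, given $n$ and a family $\mathcal S$ of subsets of $\mathbb Z_6^n$, whether $\alpha(\mathcal S)=7/8$.*

**Theorem 2** *In case 1, MAX 2-DIFF$(\mathcal S_D)$ has a randomized $(7/8-\epsilon)$-approximation algorithm for every $\epsilon>0$. Assuming the Unique Games Conjecture, every guarantee above $7/8$ is NP-hard to achieve in case 1, and some guarantee below $7/8$ is NP-hard to achieve in case 2.*

Thus, assuming also $NP\not\subseteq BPP$, it is undecidable whether the approximation threshold of a given problem MAX 2-DIFF$(\mathcal S)$ is $7/8$. Theorem 1 rules out any procedure that writes $\alpha(\mathcal S)$ in a notation for which equality with a rational number can be tested. It has two further consequences.

**Corollary 3** *No computable function of $\mathcal S$ bounds, whenever $\alpha(\mathcal S)<7/8$, the number of variables in the smallest instance with ratio below $7/8$. If ZFC is consistent, there is an explicit family with $\alpha(\mathcal S)=7/8$ for which this equality is not provable in ZFC.*

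Questions of decidability have been raised before in this area. Khot, Tulsiani and Worah [12] asked whether approximation resistance of Boolean predicates is decidable; see also Potechin [18]. That question concerns predicates of large arity, and we do not address it. On two variables, a uniformly random assignment can always be beaten, as shown by Andersson, Engebretsen and Håstad [1] for equations and by Håstad [8] in general.

The closest result we know is due to Larrauri [13]. He proved that it is undecidable whether certain linear and affine relaxations solve a given promise problem, by placing a grid in the possible marginal distributions of the variables. That resource is absent here. Difference constraints are invariant under a common shift, so all marginals may be taken uniform, and only the inner products carry information. We know of no earlier undecidability result for the approximability of two-variable constraints.

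Our proof uses the hyperplane technique itself as a computing device. If the relaxation satisfies an inequation modulo 3, the real part of the corresponding inner product is $-1/2$. A hyperplane separates such a pair with probability $2/3$, and by the stability of Borell's theorem [2, 15] essentially nothing else does as well. We can therefore write constraints that force chosen bits of any optimal rounding to be hyperplane cuts. Further constraints compare products of these bits with one less restricted bit. They force a prescribed rational function of the inner products to be itself an inner product. As in Schoenberg's theorem [21], this is possible exactly when the function has nonnegative Taylor coefficients. That property is undecidable by Matiyasevich's theorem [14].

Several ingredients are standard. Encoding Diophantine equations in power series is an old device; see Denef and Lipshitz [4]. Our gap instances are discretized in the manner of Feige and Schechtman [5], and the duality between roundings and instances is used as in O'Donnell and Wu [16]. The rounding of the auxiliary digits in Section 5 follows the idea of [1, 8].

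Section 2 collects facts about Gaussian variables, and Section 3 defines the relaxation. Section 4 constructs $\mathcal S_D$. Section 5 gives the algorithm and proves the lower bound on $\alpha$, and Section 6 proves the upper bounds. Section 7 proves Theorem 2 and Corollary 3, and Section 8 lists open questions.

## 2 Preliminaries

We write $\mathbb N=\{0,1,2,\dots\}$. For a distribution $\mu$ on $G$ and a character $\chi$, let $\hat\mu(\chi)=E_{d\sim\mu}\,\chi(d)$.

Let $h(y)=\frac2\pi\arcsin y$, so that $h(-1/2)=-1/3$. A real positive semidefinite matrix $Z$ with unit diagonal is the Gram matrix of some unit vectors. Cutting these vectors by a random hyperplane gives signs $s_u$ with $E[s_us_v]=h(Z_{uv})$ [6]. We call this *hyperplane rounding* of $Z$. The function $h$ is odd, and its Taylor coefficients are nonnegative with sum 1. We will use the bounds
$$|h(y)-2y/\pi|\le|y|^3,\qquad h'(y)\ge 2/\pi,\qquad |h(y)-h(y')|=O\big(\sqrt{|y-y'|}\big).\tag{1}$$

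Standard Gaussian vectors $X,Y\in\mathbb R^N$ *have correlations* $\rho=(\rho_1,\dots,\rho_N)$ if the pairs $(X_i,Y_i)$ are independent and jointly Gaussian, with $E[X_iY_i]=\rho_i$. In terms of orthonormal Hermite coefficients,
$$E[f(X)g(Y)]=\sum_{m\in\mathbb N^N}\rho^m\hat f(m)\hat g(m).\tag{2}$$

Let $\Phi$ be the normal distribution function. If $f$ is the indicator of a set of measure $q=\Phi(t)$, then
$$\sum_{|m|=1}\hat f(m)^2\le\frac{e^{-t^2}}{2\pi}\le\frac2\pi\,q(1-q)=\frac2\pi\operatorname{Var}f.\tag{3}$$
The first inequality holds because half-spaces maximize $|E[Xf(X)]|$ among sets of given measure. The second is $(2q-1)^2\le1-e^{-t^2}$, which compares the Gaussian measure of a square with that of its circumscribed disc.

We need the following theorem. The inequality is due to Borell [2], and the second assertion to Mossel and Neeman [15].

**Theorem 4** *Let $X,Y$ have all correlations equal to $1/2$, and let $R,R'\subseteq\mathbb R^N$ have measures $\Phi(t),\Phi(t')$. Then*
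$$\Pr[X\in R,\ Y\in R']\le\Pr[X_1\le t,\ Y_1\le t'].$$
*For every $\eta>0$ there is $\epsilon>0$, independent of $N$, with the following property. If both measures lie in $[1/4,3/4]$ and the two sides differ by at most $\epsilon$, then $R$ differs from a half-space in measure at most $\eta$.*

Throughout, $o(1)$ denotes a quantity that tends to 0 with $\epsilon$, uniformly in the dimension.

**Corollary 5** *Let $X,Y$ have all correlations equal to $-1/2$, and let $f:\mathbb R^N\to\{\pm1\}$ be measurable. Then $E[f(X)f(Y)]\ge-1/3$. If $E[f(X)f(Y)]\le-1/3+\epsilon$, then for some $\theta\neq0$ we have $f=\operatorname{sgn}\langle\theta,\cdot\rangle$ outside a set of measure $o(1)$.*

**Proof:** Apply Theorem 4 to the pair $(X,-Y)$, with $R=\{x:f(x)=1\}$ and $R'=\{x:f(-x)=-1\}$. The left side is $(1-E[f(X)f(Y)])/4$, and $t'=-t$. As a function of $t$, the right side has derivative $\Phi'(t)\big(\Phi(-\sqrt3t)-\Phi(\sqrt3t)\big)$. It therefore increases strictly up to $t=0$, where it equals $1/3$, and then decreases strictly. This proves the inequality. Near equality forces $t=o(1)$, and the second part of Theorem 4 completes the proof. □

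## 3 The Complex Semidefinite Relaxation

An assignment determines matrices $Z^\chi_{uv}=\chi(x_u-x_v)$, one for each character $\chi$ of $G$. We relax these to Hermitian positive semidefinite matrices with unit diagonal. We require that $Z^{\bar\chi}=\overline{Z^\chi}$ and that the matrix of the trivial character be all ones. Put
$$\mu_{uv}(d)=\frac1{|G|}\sum_\chi Z^\chi_{uv}\,\overline{\chi(d)}.$$
For each constraint $x_u-x_v\in S$ we require $\mu_{uv}\ge0$. Then $\mu_{uv}$ is a distribution on $G$ with $\hat\mu_{uv}(\chi)=Z^\chi_{uv}$, and the constraint contributes its weight times $\mu_{uv}(S)$ to the objective.

A constraint with $u=v$ contributes the same amount to the relaxation and to every assignment, so we ignore such constraints.

For $G=\mathbb Z_3$ this is the program of [7], with the triangle constraints imposed on the pairs that share a constraint. In general, the matrix with entry $\mu_{uv}(a-b)/|G|$ in position $((u,a),(v,b))$ is positive semidefinite. So every feasible solution gives a solution of the same value to the relaxation of Raghavendra [19].

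## 4 Formulating Diophantine Equations

### 4.1 A rational function

Applying the operator $D(w_1\partial_1,\dots,w_r\partial_r)^2-1$ to $\prod_i(1-w_i/2)^{-1}$ shows that
$$\sum_{m\in\mathbb N^r}(D(m)^2-1)\,2^{-|m|}w^m$$
is a rational function whose denominator is a power of $\prod_i(2-w_i)$. Replace $D$ by an integer multiple large enough that the value of this function at $(1,\dots,1)$ is positive, and divide by that value. We obtain $\Theta=P/Q$, where $P$ and $Q$ have integer coefficients, $Q\ge1$ on $[0,1]^r$, and $\Theta(1,\dots,1)=1$.

*The Taylor coefficients of $\Theta$ are all nonnegative if and only if $D$ has no zero in $\mathbb N^r$.* We abbreviate $\Theta(y_1^2,\dots,y_r^2)$ to $\Theta(y^2)$.

### 4.2 Tests

Introduce indeterminates $\tau,\sigma_1,\dots,\sigma_r,\sigma'_0,\dots,\sigma'_r$, which we call *roles*, and one more indeterminate $\Psi$. Put $\sigma_0=-1/3$. Let $g\ge1$ bound the degrees of $P$ and $Q$, and define
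$$\delta_i=\sigma_i'-\sigma_i\quad(0\le i\le r),\qquad\Delta=\prod_{i=1}^r\delta_i^{2g},\qquad\tilde w_i=1-\frac{3\delta_0^2}{4\delta_i^2}\quad(1\le i\le r),$$
$$\Lambda=\Delta\,\tau^2(\tau^2+\delta_0),\qquad\Gamma=\Delta\,\tau\,\big(\Psi\,Q(\tilde w)-\tau P(\tilde w)\big).$$
Both $\Lambda$ and $\Gamma$ are polynomials with coefficients in $\mathbb Z[1/6]$, and both vanish when all $\delta_i$ are zero. Let $C$ be the positive integer given by Lemma 7 below. It depends only on $P$ and $Q$.

Let $A$ be a power of $\mathbb Z_3$ in which every coordinate has a role. There are sufficiently many *ordinary* coordinates of each role. There are also *special* coordinates $j_0,j_1,\dots,j_r$, with roles $\tau,\sigma_1,\dots,\sigma_r$ respectively. Let $B$ be a power of the multiplicative group $\{\pm1\}$, with one bit $b_j$ for each ordinary coordinate $j$ and one further bit $b_*$.

We turn the two products
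$$\Lambda\cdot\big((C+1)\Lambda\pm\Gamma\big)$$
into multilinear polynomials $p_\pm$ on $B$. Replace $\Psi$ by $b_*$. Replace each power of a role by a product of that many distinct bits of the role, using disjoint sets of bits in the two factors.

Let $T_0$ consist of the $a\in A$ that satisfy two conditions.

- The coordinates of any one role are all zero or all nonzero. Write $\beta=1$ for the role in the first case and $\beta=0$ in the second.
- $\beta(\sigma'_i)=\beta(\sigma_i)+\beta(\sigma'_0)$ for $1\le i\le r$.

A *test* is one of the following pairs $(T,p)$, where $T\subseteq A$ and $p$ is a multilinear polynomial on $B$:

- **(a)** $T=\{a:a_j\ne0\}$ and $p=-1-3b_j$, for each ordinary coordinate $j$;
- **(b)** $T=\{a:a_{j_0}\ne0,\ a_{j_1}=\dots=a_{j_r}=0\}$ and $p=-1-3b_*$;
- **(c)** $T=T_0$ and $p=p_+$ or $p=p_-$.

Informally, a test demands that $p$ have nonnegative expectation under the rounding whenever the relaxation puts all its mass on $T$.

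### 4.3 The constraints

Let $C'$ be the constant of Lemma 8 below. Choose a negative power $\gamma$ of 6 such that $\gamma C'\le10^{-6}$ and $\gamma|p(b)|\le1/40$ for all tests and all $b\in B$.

Let $F$ be the field with $3^8=6561$ elements. Let $F^+$ and $F^-$ be its sets of nonzero squares and of nonsquares. Each has 3280 elements and is closed under negation. The sum of a nontrivial additive character over either set is $40$ or $-41$, these being the nontrivial eigenvalues of the Paley graph [3].

Let $K=\mathbb Z_2^6$. Choose a product $L$ of copies of $\mathbb Z_2$ and $\mathbb Z_3$ such that
$$G=F\times A\times B\times K\times L$$
is isomorphic to some $\mathbb Z_6^n$ and all the numbers $(8/9+\gamma p(b))|L|$ are integers. Fix subsets $L_{p,b}\subseteq L$ of these sizes.

The family $\mathcal S_D$ has one set for each test $(T,p)$, each $H\in\{F^+,F^-\}$, each $c\in K$ and each $c'\in L$. It consists of the $(e,a,b,k,l)\in G$ such that
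$$\big(e\in H\text{ and }a\in T\big)\quad\text{or}\quad\big(e=0,\ \ k\ne c\ \text{ and }\ l+c'\in L_{p,b}\big).\tag{4}$$

In our gap instances the relaxation will use the first alternative, while an integral solution can do no better than use the second. For uniform $k$ and $l$, the second alternative holds with probability
$$\tfrac{63}{64}\left(\tfrac89+\gamma p(b)\right)=\tfrac78+\tfrac{63}{64}\gamma p(b).$$

## 5 The Algorithm and Its Analysis

In this section we assume that $\Theta$ has nonnegative Taylor coefficients. They sum to 1, so $0\le\Theta\le1$ on $[0,1]^r$.

### 5.1 The algorithm

Take a feasible solution $(Z^\chi)$ of the relaxation. For a coordinate $j$ of $A$, let $\chi_j(a)=e^{2\pi ia_j/3}$ and $Z_j=\operatorname{Re}Z^{\chi_j}$. We construct $x_u=(e_u,a_u,b_u,k_u,l_u)$ as follows, using independent randomness for each rounding.

1. Set $e_u=0$ and $a_u=0$. Choose the $l_u$ uniformly and independently.
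2. For each ordinary $j$, obtain the bits $b_{u,j}$ by hyperplane rounding of $Z_j$.
3. Obtain the bits $b_{u,*}$ by hyperplane rounding of $Z_{j_0}\Theta(Z_{j_1}^2,\dots,Z_{j_r}^2)$, where all operations are entrywise. By the Schur product theorem, this matrix is positive semidefinite with unit diagonal.
4. Choose a uniformly random nontrivial character $\psi$ of $K$. Let $W^\psi$ be the average of $Z^{\chi\psi}$ over all characters $\chi$ of $F$; this matrix is real. Obtain signs $s_u$ by hyperplane rounding of $(W^\psi+15I)/16$. Then choose the $k_u$ independently and uniformly subject to $\psi(k_u)=s_u$.

### 5.2 The analysis

We compare the probability that a constraint is satisfied with its contribution to the objective.

**Theorem 6** *Each constraint $x_u-x_v\in S$ is satisfied with probability at least $\frac78\mu_{uv}(S)$. Hence $\alpha(\mathcal S_D)\ge7/8$.*

We first show that the bits pass the tests. For a distribution $\nu$ on $A$, put
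$$z_j=E_\nu\cos(2\pi a_j/3)=\frac{3\nu(a_j=0)-1}2.$$
Let $\bar b(\nu)$ be the point with coordinates
$$\bar b_j=h(z_j),\qquad\bar b_*=h\big(z_{j_0}\Theta(z_{j_1}^2,\dots,z_{j_r}^2)\big).$$
Suppose that $\nu$ is the marginal of $\mu_{uv}$ on $A$. The bits of $b_ub_v$ are independent with means $\bar b(\nu)$, so $E[p(b_ub_v)]=p(\bar b(\nu))$ for every multilinear $p$.

If $\nu$ is supported on $T_0$, then $z_j$ depends only on the role of $j$. Call its value $t$ for the role $\tau$, and $y_i$ for the role $\sigma_i$. Put $y_0=-1/2$ and $s=\frac32\Pr[\beta(\sigma'_0)=1]$. Then the value for the role $\sigma_i'$ is $y_i+s$. So evaluating $p_\pm$ at $\bar b(\nu)$ amounts to substituting
$$\tau=h(t),\qquad\sigma_i=h(y_i),\qquad\sigma'_i=h(y_i+s)\tag{5}$$
and $\Psi=h(t\Theta(y^2))$.

For $s>0$, the substitution (5) gives
$$\delta_i\ge2s/\pi,\qquad\tilde w_i=y_i^2+O(s),\tag{6}$$
with an absolute implied constant. The first bound follows from (1). For the second, the mean value theorem gives
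$$\frac{\delta_0^2}{\delta_i^2}=\frac{1-\zeta_i^2}{1-\zeta_0^2},\qquad\zeta_i\in(y_i,y_i+s).$$
If $s\le1/2$, then $1-\zeta_0^2\ge3/4$ and $1-\zeta_0^2=3/4+O(s)$, and the bound follows. If $s>1/2$, then $\delta_i\ge1/\pi$ and $\delta_0\le4/3$, so $\tilde w_i$ is bounded. Note that (6) does not use our assumption on $\Theta$.

The implied constants in the next two proofs come from bounds on explicit polynomials, on $\Theta$, and on their derivatives over fixed boxes. They can be computed from $P$ and $Q$ without knowing whether our assumption on $\Theta$ holds.

**Lemma 7** *There is a computable positive integer $C$ such that, for every $\nu$ supported on $T_0$, the substitution above gives $\Lambda\ge0$ and $|\Gamma|\le C\Lambda$.*

**Proof:** If $s=0$, then $\Lambda=\Gamma=0$. Suppose that $s>0$. By (1),
$$\Psi-\tau\Theta(y^2)=O(|t|^3)=O(|\tau|^3).$$
Since $\Theta(y^2)Q(y^2)=P(y^2)$, the bounds (6) give $\Theta(y^2)Q(\tilde w)-P(\tilde w)=O(\delta_0)$. Therefore
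$$\Psi Q(\tilde w)-\tau P(\tilde w)=O\big(|\tau|(\tau^2+\delta_0)\big).$$
Multiplying by $\Delta|\tau|$ proves the lemma. □

The function $h$ is not Lipschitz at 1, yet we need a loss that is linear in the mass outside $T$. This is the purpose of the extra factor $\Lambda$ in $p_\pm$.

**Lemma 8** *There is a computable $C'$ such that $p(\bar b(\nu))\ge-C'\,\nu(A\setminus T)$ for every test $(T,p)$ and every distribution $\nu$ on $A$.*

**Proof:** Let $\epsilon=\nu(A\setminus T)$, and let $\nu'$ be a distribution on $T$ at total variation distance $\epsilon$ from $\nu$. In passing from $\nu'$ to $\nu$, every argument of $h$ in the definition of $\bar b$ changes by $O(\epsilon)$.

For tests (a) and (b), the relevant argument equals $-1/2$ under $\nu'$. In case (b) this uses $\Theta(1,\dots,1)=1$. Since $h$ is bounded and is smooth near $-1/2$, we get $p(\bar b(\nu))=O(\epsilon)$.

For tests (c), Lemma 7 shows that under $\nu'$ the two factors of $p_\pm$ have values $\lambda\ge0$ and $\lambda'\in[\lambda,(2C+1)\lambda]$. By (1), each factor changes by $O(\sqrt\epsilon)$. Hence
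$$p_\pm(\bar b(\nu))\ge\lambda^2-O(\lambda\sqrt\epsilon)-O(\epsilon)\ge-O(\epsilon).\qquad\square$$

**Proof of Theorem 6:** Let $S$ be given by (4), and write $\mu=\mu_{uv}$. Put
$$m_1=\mu(e\ne0,\ a\in T),\qquad m_2=\mu(e=0,\ k\ne c),\qquad m_0=1-m_1-m_2.$$
Then $\mu(S)\le1-m_0$ and $\mu(a\notin T)\le m_0+m_2$. Also $m_c:=\mu(e=0,\ k=c)$ is at most $m_0$.

Consider step 4. We have $W^\psi_{uv}=E_\mu[\mathbf 1_{e=0}\,\psi(k)]$. This has absolute value at most $m_2+m_c$, and the average of $\psi(c)W_{uv}^\psi$ over $\psi$ is $m_c-m_2/63$. By (1),
$$\begin{aligned}
\Pr[k_u-k_v=c]&=\frac1{64}\Big(1+E_\psi\,h\big(\psi(c)W_{uv}^\psi/16\big)\Big)\\
&\le\frac1{64}+\frac1{1024}\Big(\frac2\pi\big(m_c-\frac{m_2}{63}\big)+\frac{m_2+m_c}{256}\Big)\\
&\le\frac1{64}-6\cdot10^{-6}m_2+10^{-3}m_0.
\end{aligned}$$

The constraint is satisfied with probability $\Pr[k_u-k_v\ne c]\cdot\big(\frac89+\gamma E[p(b_ub_v)]\big)$. By Lemma 8 and the choice of $\gamma$, this is at least
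$$\frac89\Big(\frac{63}{64}+6\cdot10^{-6}m_2-10^{-3}m_0\Big)-10^{-6}(m_0+m_2)\ \ge\ \frac78(1-m_0)\ \ge\ \frac78\mu(S).\qquad\square$$

## 6 Integrality Gaps

We now drop the assumption on $\Theta$ and prove the converse of Theorem 6.

**Theorem 9** *We always have $\alpha(\mathcal S_D)\le7/8$. If equality holds, then all Taylor coefficients of $\Theta$ are nonnegative.*

Theorems 6 and 9, together with Section 4.1, give the two cases of Theorem 1. Undecidability follows because no algorithm decides whether an integer polynomial has a zero in $\mathbb N^r$ [14].

The gap instances live in Gaussian space. Let $\mathcal C$ be the set of conjugate pairs $\{\chi,\bar\chi\}$ of nontrivial characters of $F\times A$. A point $X\in(\mathbb R^d)^{\mathcal C}$ has one block $X^\chi=X^{\bar\chi}$ for each pair.

An *experiment* is a test $(T,p)$ together with a distribution $\nu$ on $T$ that is invariant under $a\mapsto-a$. To run it, choose $H\in\{F^+,F^-\}$ uniformly. Let $\mu$ be the product of the uniform distribution on $H$ with $\nu$. Then draw $X,Y$ with correlation $\hat\mu(\chi)$ in every coordinate of block $\chi$. These correlations are real. If $\chi$ is nontrivial on $F$, then
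$$|\hat\mu(\chi)|\le41/3280=1/80.\tag{7}$$
The *score* of a measurable map $b:(\mathbb R^d)^{\mathcal C}\to B$ in the experiment is $E[p(b(X)b(Y))]$.

We first show that the first alternative in (4) is of no use to an integral solution.

**Lemma 10** *In every experiment, every measurable $e:(\mathbb R^d)^{\mathcal C}\to F$ satisfies*
$$\Pr[e(X)-e(Y)\in H]\le0.85\,\Pr[e(X)\ne e(Y)].$$

**Proof:** Condition on the blocks of $X$ and $Y$ whose characters are trivial on $F$. Their law does not depend on $H$. The remaining coordinates have correlations bounded by (7).

Let $f$ and $f'$ be the indicator vectors in $\mathbb R^F$ of $e(X)$ and $e(Y)$, viewed as functions of the remaining coordinates. Let $q$ and $q'$ be their means, and put $N_0=1-\langle q,q'\rangle$. The total variances are $V=1-|q|^2$ and $V'=1-|q'|^2$, and they satisfy
$$\sqrt{VV'}\le(V+V')/2\le N_0.$$

Let $M_H$ be the adjacency matrix of the Cayley graph of $F$ generated by $H$. It has norm 41 on the vectors whose entries sum to zero, and all nonconstant Hermite coefficients of $f$ and $f'$ are such vectors. Expand $E[f^TM_Hf']$ by (2), and apply the Cauchy–Schwarz inequality.

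- The constant term, averaged over $H$, is $N_0/2$.
- By (3), the terms of degree one contribute at most $\frac{41}{80}\cdot\frac2\pi N_0$.
- The terms of higher degree contribute at most $\frac{41}{6400}N_0$.

The total is at most $0.833N_0$. The same expansion with the identity matrix in place of $M_H$ gives $\Pr[e(X)\ne e(Y)]\ge\frac{79}{80}N_0$. Since $0.833\le0.85\cdot\frac{79}{80}$, the lemma follows by averaging over the conditioning. □

**Lemma 11** *Fix a probability distribution on finitely many experiments, and let $\eta\ge0$. Suppose that for every $d$ and every $b$, the average score is at most $-\eta$. Then $\alpha(\mathcal S_D)\le\frac78-\frac{63}{64}\gamma\eta$.*

**Proof:** Choose an experiment from the given distribution and run it. Choose $c$ and $c'$ uniformly and independently, and place the constraint (4) on the pair $(X,Y)$. This defines an infinite instance of total weight 1.

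Consider any measurable assignment. Write $e$ and $b$ for the first and third components of the difference of its values at $X$ and $Y$. Averaging over $c$ and $c'$ shows that its value is at most
$$E\Big[\mathbf 1_{e\in H}+\mathbf 1_{e=0}\Big(\frac78+\frac{63}{64}\gamma p(b)\Big)\Big].$$
The quantity in parentheses is always at least $7/8-1/40=0.85$. By Lemma 10, the value is therefore at most
$$\frac78+\frac{63}{64}\gamma E[p(b)]\le\frac78-\frac{63}{64}\gamma\eta.$$

It remains to make the instance finite and to exhibit a solution of the relaxation. Fix a small $\epsilon>0$ and put $\xi=\epsilon/(3|G|)$. Up to a null set, partition the space into finitely many cells, on each of which every unit vector $X^\chi/|X^\chi|$ varies by at most $\xi$. The cells are the variables. Each receives the unit vectors of one of its points.

Discard a constraint unless, for every $\chi$, the inner product of the vectors of its two cells is within $3\xi$ of $\hat\mu(\chi)$. By the law of large numbers, the discarded weight is at most $\epsilon$ when $d$ is large. By (7), the remaining constraints join distinct cells. The bound on the optimum still holds.

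For $\chi$ occurring in $\mathcal C$, let $Z^\chi$ be $\epsilon I$ plus $1-\epsilon$ times the Gram matrix of these vectors. For the other nontrivial characters of $G$, let $Z^\chi=I$. Extend $\mu$ to $G$ by taking its product with the uniform distribution on $B\times K\times L$.

On a remaining constraint, Fourier inversion shows that $\mu_{uv}$ differs from $(1-\epsilon)\mu+\epsilon/|G|$ by at most $3\xi=\epsilon/|G|$ at each point. Hence $\mu_{uv}\ge(1-\epsilon)\mu$. Since $\mu(S)=1$, the solution is feasible and has value at least $(1-\epsilon)^2$. Now let $\epsilon\to0$. □

The next lemma describes the bits that pass tests (a) and (b).

**Lemma 12** *Let $X,Y$ have correlation $1$ on a set $U$ of coordinates, correlation $-1/2$ on a set $V$, and correlations in $[-1/4,1/4]$ on the remaining set $W$. For every measurable $f$ with values $\pm1$, we have $E[f(X)f(Y)]\ge-1/3$.*

*If $E[f(X)f(Y)]\le-1/3+\epsilon$, then outside a set of measure $o(1)$, $f$ agrees with a $\pm1$-valued function of $(X_U,X_V)$. If also $U=\emptyset$, this function can be taken to be $\operatorname{sgn}\langle\theta,X_V\rangle$.*

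**Proof:** Put $s_i=(1+2\rho_i)/3$. We may write
$$X_i=\sqrt{s_i}\,R_i+\sqrt{1-s_i}\,X'_i,\qquad Y_i=\sqrt{s_i}\,R_i+\sqrt{1-s_i}\,Y'_i,$$
where $X',Y'$ have all correlations equal to $-1/2$ and $R$ is an independent standard Gaussian vector. Conditioning on $R$ and applying Corollary 5 gives the inequality.

Suppose that the inequality is tight to within $\epsilon$. By Markov's inequality, with probability at least $1-\sqrt\epsilon$ over $R$, the conditional inequality is tight to within $\sqrt\epsilon$. For such $R$, Corollary 5 shows that $f$ is $o(1)$-close to an odd function of $X'$. Let $\tilde X$ be obtained from $X$ by replacing $X'$ with $-X'$. Then
$$E[f(X)f(\tilde X)]=-1+o(1).$$

The pair $X,\tilde X$ has correlations $2s_i-1$, and on $W$ these lie in $[-2/3,0]$. Let $w$ be the sum of the squared Hermite coefficients of $f$ that involve a coordinate of $W$. By (2), $E[f(X)f(\tilde X)]\ge-1+w/3$, so $w=o(1)$. The sign of $E[f\mid X_U,X_V]$ differs from $f$ with probability at most $w$, which proves the second assertion.

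If $U=\emptyset$, this sign is a function of $X_V$ for which the inequality is tight to within $o(1)$. Corollary 5 then gives the last assertion. □

**Proof of Theorem 9:** We use three kinds of experiments.

For test (a) at coordinate $j$, let $a_j$ be uniform on $\{1,2\}$, and let the other coordinates be independent and uniform on $\mathbb Z_3$. For each $H$, Lemma 12 applies with $U=\emptyset$ and with $V$ the block of $\chi_j$. In particular no score is positive, and Lemma 11 with $\eta=0$ gives $\alpha(\mathcal S_D)\le7/8$.

For test (b), let $a_{j_0}$ be uniform on $\{1,2\}$, let $a_{j_1}=\dots=a_{j_r}=0$, and let the ordinary coordinates be independent and uniform. Lemma 12 applies again. Now $U\cup V$ consists of the blocks of those characters that involve only special coordinates. We call these the *special blocks*.

For the two tests (c), take rational parameters
$$0<|t|<1/4,\qquad|y_i|<1/4,\qquad0<s<2^{-r}.\tag{8}$$
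Draw $\beta(\tau),\beta(\sigma_1),\dots,\beta(\sigma_r)$ independently, with means $(1+2t)/3$ and $(1+2y_i)/3$. The event that all $\beta(\sigma_i)$ vanish has probability at least $2^{-r}$. So we may let $\beta(\sigma'_0)$ be the indicator of a subevent of probability $2s/3$. Put $\beta(\sigma'_i)=\beta(\sigma_i)+\beta(\sigma'_0)$. Set a coordinate to 0 if its role has $\beta=1$, and otherwise choose it independently and uniformly from $\{1,2\}$.

This gives a symmetric distribution on $T_0$ whose parameters, in the sense of Section 5.2, are $t$, $y$ and $s$. Its special coordinates are mutually independent.

Now suppose that $\alpha(\mathcal S_D)=7/8$. Take the experiments of kinds (a) and (b), together with finitely many of kind (c). Consider the closed convex hull of their score vectors, over all $d$ and $b$. This compact set meets the nonnegative orthant, since otherwise a separating hyperplane would give a distribution on experiments to which Lemma 11 applies with $\eta>0$. Hence for every $\epsilon>0$ there is a random map $b$, taking finitely many values, whose expected score in each chosen experiment is at least $-\epsilon$.

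The scores in experiments (a) and (b) are never positive, for either choice of $H$. By Markov's inequality, with probability $1-o(1)$ over the map they are all at least $-o(1)$. We may therefore use Lemma 12 to modify the map so that the following always hold:

- each ordinary bit has the form $b_j(X)=\operatorname{sgn}\langle\theta_j,X^{\chi_j}\rangle$;
- the bit $b_*$ depends only on the special blocks.

Since $X$ and $Y$ are each standard Gaussian in every experiment, the modification changes every expected score by $o(1)$. This bound does not depend on which experiments of kind (c) were chosen.

After the modification, different bits depend on disjoint blocks. So in an experiment of kind (c), for a fixed map, the bits of $b(X)b(Y)$ are independent. The ordinary ones have the means given by (5).

Because the special coordinates are independent, the correlation of each special block is a product of some of $t,y_1,\dots,y_r$. By (2), $E[b_*(X)b_*(Y)]$ is then a power series
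$$\Psi(t,y)=\sum_{i\in\mathbb N,\ m\in\mathbb N^r}\psi_{i,m}\,t^iy^m\tag{9}$$
whose coefficients are nonnegative, sum to 1, and do not depend on the parameters. The polynomials $p_\pm$ are affine in $b_*$, so we may average this series over the random map. We obtain one series of the form (9) such that, under the substitution (5),
$$\Lambda\big((C+1)\Lambda\pm\Gamma\big)\ge-o(1)$$
at all the chosen parameters.

Let $\epsilon\to0$ while the chosen parameters exhaust the countable set (8). Pass to a subsequence along which every coefficient converges. The limit is a series (9) with nonnegative coefficients of sum at most 1, and the series converge pointwise on (8).

Since $\Lambda>0$ on (8), the limit satisfies $|\Gamma|\le(C+1)\Lambda$ there. Dividing by $\Delta|\tau|$ gives
$$|\Psi(t,y)Q(\tilde w)-\tau P(\tilde w)|\le(C+1)\,|\tau|\,(\tau^2+\delta_0).$$
Let $s\to0$. Then $\delta_0\to0$, and $\tilde w_i\to y_i^2$ by (6). As $Q(y^2)\ge1$, we get
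$$|\Psi(t,y)-h(t)\Theta(y^2)|\le(C+1)|h(t)|^3.$$
Letting $t\to0$ and comparing the terms of first order, we conclude that
$$\sum_m\psi_{1,m}\,y^m=\frac2\pi\,\Theta(y^2).$$
This holds for all rational $y$ near the origin, so it is an identity of power series. The left side has nonnegative coefficients, and hence so does $\Theta$. □

## 7 Complexity Issues

**Proof of Theorem 2:** The family $\mathcal S_D$ is fixed, so the relaxation has polynomial size. It can be solved to any fixed accuracy in polynomial time [7]. The solution with $Z^\chi=I$ for all nontrivial $\chi$ is strictly feasible, and its value is at least the total weight divided by $|G|$. Mixing with this solution restores exact feasibility at small cost. Its value also shows that small additive errors are small relative errors.

The entries of the matrix in step 3 are computed from the formula $\Theta=P/Q$. By (1), the success probabilities depend uniformly continuously on the matrices that are rounded. So the factorizations and the Gaussian sampling may be carried out approximately, as in [7, Section 7]. Theorem 6 then gives the guarantee $7/8-\epsilon$.

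For hardness we use the theorem of Raghavendra [19]. Suppose that some instance of total weight 1 has relaxation value at least $c$ and optimum at most $s$. Assuming the Unique Games Conjecture, for every $\epsilon>0$ it is then NP-hard to distinguish instances of total weight 1 with optimum at least $c-\epsilon$ from those with optimum at most $s+\epsilon$. By Section 3, this applies to our relaxation. Hence every guarantee above $\alpha(\mathcal S_D)$ is NP-hard to achieve, and Theorem 1 finishes the proof. □

**Proof of Corollary 3:** Fix a number of variables. The existence of weights for which the optimum is less than $7/8$ of the relaxation value is a first-order statement about the real field, and so is decidable. A computable bound on the number of variables would therefore contradict Theorem 1.

By Matiyasevich's theorem [14], there is an explicit $D$ that, provably in ZFC, has a zero exactly when ZFC is inconsistent. If ZFC is consistent, then $\alpha(\mathcal S_D)=7/8$. A proof of this equality in ZFC would give, through Theorem 1, a proof in ZFC of its own consistency. This is impossible by Gödel's second incompleteness theorem. □

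## 8 Extensions

The construction uses both kinds of digits. Ternary digits let a constraint fix an inner product at $-1/2$, and binary digits have the rational optimal cut probability $2/3$ at that value. We do not know whether Theorem 1 holds for the groups $\mathbb Z_3^n$ alone, or for cyclic groups $\mathbb Z_k$ with $k$ part of the input.

The construction also uses many sets $S$, and the family is not closed under arbitrary translations. It therefore says nothing about the ratio of a particular problem such as MAX-$k$-CUT. The most natural case left open is that of a single set. This is the problem of mapping as many edges as possible to the edges of a fixed Cayley digraph, and it includes MAX-3-CUT and MAX-3-DICUT.
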